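# HOW MUCH CAN A CLASSIFIER EXTRACT FROM A FITTED MODEL? AN EXPONENTIAL COMPLEXITY THRESHOLD IN ECHO-STATE MODEL SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time series can be classified through the ridge readout of an echo-state network fitted to it. At small input scale $\lambda$ and length $L$, a class difference of order $2k+2$ is known to produce a Gaussian error floor governed by $\lambda^{4k}L$, but only for classifiers whose complexity stays bounded. We determine how far this floor extends. If the reservoir's spectrum avoids an explicit exceptional set, the floor holds for all classifiers of complexity $o(e^{cL})$, even when the innovations are binary. The exponential order is sharp: for moving averages of finitely valued innovations, at all but countably many small scales, a rule of complexity $e^{CL}$ has exponentially small error. Without the spectral condition the floor holds at complexity $o(\sqrt L)$, which is also sharp. With the spectral condition and innovations that have an absolutely continuous component, it holds for every measurable classifier. The results allow vector ARMA input and unequal noise covariances, and the complexity bounds hold at finite length.

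## 1 INTRODUCTION

Model-space methods replace each sequence by the parameters of a predictor and pass those parameters to a classifier (Chen et al., 2014). When the classifier fails, the cause may lie in the fit or in the classifier. To blame the fit, one needs a lower bound that survives when the classifier is made larger.

For echo-state networks, the best bound we know is Theorem 4 of Anonymous (2027). It concerns two scalar bounded moving averages that share their moments up to order $2k$ and their linear noise. As $L\to\infty$ and $\lambda\to0$ with $\lambda^{4k}L\to\zeta$, every rule that is convex or built from a fixed number of polynomial inequalities of fixed degree has error at least $\Phi(-\frac12\sqrt{\zeta\kappa_k})-o(1)$. The proof is by compactness, and that paper leaves open the case of complexity growing with $L$. This case includes nearest neighbours on a growing training set and networks of growing size.

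The restriction cannot simply be deleted. The main examples of that paper have discrete innovations, so the readout takes finitely many values and its law is singular to every Gaussian. The question is how complex a rule must be to exploit this. We show that for typical reservoirs the answer is exponential in the length.

**Contributions.**

- *Exponential lower bound* (§3). The Gaussian floor holds at complexity $o(e^{cL})$ under a condition on the eigenvalues of the reservoir, and at complexity $o(\sqrt L)$ without it. No smoothness of the innovation law is needed (Theorem 1).
- *Sharpness* (§4). Neither order of growth can be improved. In particular, for discrete innovations the floor is false for unrestricted classifiers (Theorem 2).
- *Wider scope* (§2, §3). The bound has a rate, uniform in $\lambda^{4k}L$. It covers vector ARMA input, unequal noise covariances and every reservoir of spectral radius below one whose linear noise is non-degenerate.

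## 2 THE REPRESENTATION AND THE COMPLEXITY OF A RULE

We use the model of Anonymous (2027). An input $x_t\in\mathbb R^{d_x}$ drives the state

$$h_t=\tanh(Wh_{t-1}+\lambda W_{\rm in}x_t)\in\mathbb R^n,\qquad h_0=0 .$$

Summing over the $L$ times that follow a washout, set

$$\hat M=\tfrac1L\sum_t x_{t+s}h_t^\top,\qquad \hat\Sigma_h=\tfrac1L\sum_t h_th_t^\top,\qquad \hat W=\hat M(\hat\Sigma_h+\gamma I)^{-1}.$$

We regard $\hat W$ as a vector in $\mathbb R^p$, with $p=d_xn$. For a class $y\in\{1,2\}$, let $\bar W_y$ be the readout formed from the stationary moments. The *linear noise* $V_y$ is the long-run covariance of $x_{t+s}h_t^{(1)\top}$, where $h_t^{(1)}=\sum_{j\ge0}W^jW_{\rm in}x_{t-j}$. The *signal* $\delta_k$ is the coefficient of $\lambda^{2k+1}$ in the stationary difference $\mathbb E_1[x_{t+s}h_t^\top]-\mathbb E_2[x_{t+s}h_t^\top]$.

**Assumption 1** (Standing setup). *The reservoir, the washout, the span $s\ge0$ and the ridge $\gamma>0$ are fixed, and $\rho(W)<1$. In each class $x_t=\sum_{j\ge0}\vartheta_je_{t-j}$. The innovations $e_t$ are iid, centred and bounded, with non-singular covariance. The matrix function $\vartheta(\tau)=\sum_j\vartheta_j\tau^j$ is rational, with no pole in $|\tau|\le1$. For some $k\ge1$ the classes share all joint moments of order at most $2k$, and $\delta_k\ne0$. Finally $V_1,V_2\succ0$.*

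The last condition forces $(W,W_{\rm in})$ to be controllable, since otherwise $h^{(1)}_t$ stays in a proper subspace. Write $\Gamma(\tau)=\vartheta(\tau)\vartheta(1/\tau)^\top$.

**Assumption 2** (Persistent memory). *Every eigenvalue $\mu$ of $W$ is non-zero. In both classes, $\vartheta$ has no pole at $1/\mu$ and $\det\Gamma(1/\mu)\ne0$.*

If $\det\Gamma\not\equiv0$, as is automatic for scalar input, this excludes finitely many values of $\mu$. For the two-tap filter $(1,\frac12)$ and its reversal, it excludes only $0$ and $-\frac12$.

We measure a rule by the size of its decision boundary. For a Borel set $A\subset\mathbb R^p$, its *complexity* $D(A)$ is the least $D\in[1,\infty]$ such that

$${\rm vol}\{w\in O:{\rm dist}(w,\partial A)\le\epsilon r\}\le D\,\epsilon\,{\rm vol}(O)\tag{1}$$

for every ball $O$, of any radius $r$, and every $\epsilon>0$. Translations and dilations preserve it, and convex sets have $D(A)\le C_p$.

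Let $\mathcal A_{H,\nu}$ consist of the Boolean combinations of $H$ polynomial inequalities of degree at most $\nu$. Wongkew (1993) proved that, for a non-zero polynomial of degree $\nu$, the $\epsilon$-neighbourhood of its zeros in a ball of radius $r$ has volume at most $C_p\sum_{j=1}^p(\nu\epsilon)^jr^{p-j}$. Hence

$$D(A)\le C_pH\nu\qquad\text{for }A\in\mathcal A_{H,\nu}.\tag{2}$$

## 3 SAMPLING COST

The classes have equal prior probabilities throughout. Let $\mathcal B(\zeta)$ be the Bayes error between $\mathcal N(\frac12\sqrt\zeta\delta_k,V_1)$ and $\mathcal N(-\frac12\sqrt\zeta\delta_k,V_2)$. When $V_1=V_2$,

$$\mathcal B(\zeta)=\Phi\big(-\tfrac12\sqrt{\zeta\kappa_k}\big),\qquad\kappa_k=\delta_k^\top V_1^{-1}\delta_k,$$

where $\Phi$ is the standard normal distribution function.

**Theorem 1** (Sampling law at exponential complexity). *Let Assumption 1 hold. There are $\lambda_0,c,D_0>0$, and a constant $C_\beta$ for each $\beta\in(0,1)$, with the following property. Put $T_L=e^{cL}$ if Assumption 2 holds and $T_L=\sqrt L$ otherwise. For $0<\lambda\le\lambda_0$, $L\ge1$ and $D\ge D_0$, put*

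$$\mathcal R=C_\beta\Big(\lambda^2+\frac1{\sqrt L}+\frac D{T_L}\Big)^\beta .$$

(a) Gaussian approximation. *For each class and every Borel set $A$ with $D(A)\le D$,*

$$\Big|P_y\Big(\frac{\gamma\sqrt L}{\lambda}(\hat W-\bar W_y)\in A\Big)-\mathcal N(0,V_y)(A)\Big|\le\mathcal R .$$

(b) Lower bound. *Every classifier of $\hat W$ that is trained independently of the test sequence and has complexity at most $D$ has error at least $\mathcal B(\lambda^{4k}L)-\mathcal R$. The Gaussian discriminant with means $\bar W_y$ and covariances $\lambda^2V_y/(\gamma^2L)$ has error at most $\mathcal B(\lambda^{4k}L)+\mathcal R$.*

(c) All classifiers. *Suppose that Assumption 2 holds and that both innovation laws have a non-zero absolutely continuous component. As $L\to\infty$ and $\lambda\to0$, the laws in (a) converge in total variation. The least error of a measurable classifier of $\hat W$ is then $\mathcal B(\lambda^{4k}L)+o(1)$.*

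*Proof in Appendix C.*

With $D$ fixed, part (b) recovers the lower bound of Anonymous (2027). Under Assumption 2 and for a small $c'>0$, inequality (2) extends it to the following rules.

- Trees and forests with $e^{c'L}$ nodes, and polynomial classifiers of degree $e^{c'L}$.
- Euclidean nearest-neighbour rules on $N\le e^{c'L}$ training sequences, which lie in $\mathcal A_{N^2,1}$.
- ReLU networks of any depth with $m\le c'L$ units, which lie in $\mathcal A_{(m+1)2^m,1}$.
- Arbitrary functions of the weights rounded to $b\le c'L$ binary places. The readout is bounded, so these lie in $\mathcal A_{C2^b,1}$.

The linear term suggests why the scale is exponential. For scalar input it combines the sample autocovariances with the weights $W^jW_{\rm in}$. Each autocovariance may lie on a lattice, but later lags fill the gaps left by earlier ones, and there are of order $L$ lags. This picture does not prove the theorem, because the nonlinear terms are far larger than $e^{-cL}$. The proof therefore works with the exact recurrence at all fine scales.

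## 4 WHERE THE BOUND STOPS

**Theorem 2** (Both thresholds are sharp).

(a) Exponential threshold. *Let Assumption 1 hold, with moving averages of finite order and finitely valued innovations. For all but countably many $\lambda\in(0,\lambda_0]$ and every $L$, some rule in $\mathcal A_{1,\nu}$ with $\nu\le e^{CL}$ has error at most $Ce^{-cL}$. The constants do not depend on $\lambda$. If the directed graph of $W$ has no cycle, one can take $\nu\le(2L)^C$.*

(b) Square-root threshold. *Take $n=1$, $W=0$, $W_{\rm in}=1$, $s=1$ and $\lambda^2=1/(8L)$. Compare $x_t=2e_t+e_{t-1}$ with $x_t=e_t+2e_{t-1}$, for iid uniform signs $e_t$. Then Assumption 1 holds with $k=1$, and $\mathcal B(\lambda^4L)\to\frac12$. Nevertheless, whenever $H_L/\sqrt L\to\infty$, there are rules in $\mathcal A_{H_L,1}$ whose error tends to zero.*

*Proof in Appendix D.*

For discrete innovations the exact readout thus reveals the class even when $\lambda^{4k}L\to0$. Under Assumption 2, the complexity needed to use this information is $e^{\Theta(L)}$. On an acyclic reservoir polynomial complexity suffices, so Theorem 1 needs some condition on the memory.

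## 5 RELATED WORK

The model, the graded expansion, the scaling $\lambda^{4k}L$ and the families $\mathcal A_{H,\nu}$ come from Anonymous (2027). The example of Theorem 2(b) is a rescaling of that paper's two-tap pair. Our contribution is the range of complexities over which the law holds.

The high-frequency estimate of Appendix B follows the method of Dolgopyat (1998). We take from it the temporal distance function, the regular majorants and the contraction in $L^2$. Naud (2005) adapted the method to Cantor sets, and Algom et al. (2023; 2024) to conformal iterated function systems. Petkov & Stoyanov (2020) use such estimates to reach exponentially shrinking intervals. A reservoir is generally not conformal, and our frequencies are vectors. We therefore run the argument in a pseudometric defined by the phases, which we control with a pointwise form of Cartan's theorem on ideals of holomorphic functions (Gunning & Rossi, 1965).

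At low frequencies we use the standard martingale and Fourier-operator methods for iterated Lipschitz maps; see Hennion & Hervé (2004). Splitting off a smooth component to obtain total variation limits is also established practice (Nourdin & Poly, 2013; Bally & Caramellino, 2017), and part (c) uses it. That device is unavailable for the discrete laws covered by parts (a) and (b).

## 6 LIMITATIONS

The innovations are bounded, the scale is small, and the width and the ridge are fixed. The constant $c$ depends on the reservoir and the classes. It comes from a non-constructive argument and may be small. We determine the exponential order of the threshold but not its exact exponent. For reservoirs that violate Assumption 2, the order $\sqrt L$ is shown to be sharp only in the worst case. We do not claim that the rate $\mathcal R$ is optimal.

## 7 CONCLUSION

For a reservoir with persistent memory, no rule of subexponential complexity asymptotically improves on the Gaussian discriminant at small scale. With an absolutely continuous component in the innovations, no rule improves on it at all. With discrete innovations the readout retains more information, but a classifier needs a number of digits proportional to the length in order to read it.

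---

**Guide to the appendix.** Appendix A writes the readout as a smooth function of an average along a Markov chain and treats low frequencies. Appendix B treats high frequencies. Appendix C proves Theorem 1, and Appendix D proves Theorem 2. Constants $c,C>0$ may change between lines. They never depend on $L$, $\lambda$, the frequency or the initial state.

## A NOTATION AND THE STATE CHAIN

Fix a class and put $\varepsilon_t=e_{t+s}$. Let $\mathcal I$ be the support of $\varepsilon_t$, contained in $\{|e|\le\bar e\}$. The differences of points of $\mathcal I$ span the innovation space.

Take a minimal realization of the transfer function $(\tau^s\vartheta,\vartheta)$ (Kailath, 1980). It expresses $(x_t,x_{t+s})$ as a linear function of $r_t=\Lambda_0r_{t-1}+B_0\varepsilon_t$. The pair $(\Lambda_0,B_0)$ is controllable, and the non-zero eigenvalues of $\Lambda_0$ are reciprocals of poles of $\vartheta$.

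Put $g_t=h_t/\lambda$ and $z_t=(g_t,r_t)\in\mathbb R^{n_*}$. Then $z_t=G_{\varepsilon_t}(z_{t-1})$. On bounded sets and for small $|\lambda|$, the map $G_e(z)$ is holomorphic in $(z,e,\lambda)$ and even in $\lambda$. At $\lambda=0$ it equals $\Lambda z+Be$, where $\Lambda$ is block upper triangular with diagonal blocks $W$ and $\Lambda_0$.

Choose a real inner product for which $\|\Lambda\|<q<1$, and extend it to $\mathbb C^{n_*}$. Let $\mathbb B$ and $\mathbb B'$ be the open complex balls about $0$ of radii $R$ and $(1+q)R/2$. Let $K$ be the closed real ball of radius $R/2$. Choose $R$ large and then $\lambda_1$ small, so that $(0,r_0)\in K$ and

$$G_e\text{ is $q$-Lipschitz on }\mathbb B,\qquad|G_e(0)|\le(1-q)R/2\tag{A.1}$$

for all complex $|e|\le2\bar e$ and $|\lambda|\le2\lambda_1$. Then $G_e\mathbb B\subset\mathbb B'$, and $G_eK\subset K$ for real parameters.

Unless stated otherwise, $\lambda\in[0,\lambda_0]$ with $\lambda_0\le\lambda_1$. Let $\mathcal P$ be the Markov operator on $K$ and $\pi$ its stationary law. For a word $w$ with letters in $\mathcal I$, the map $G_w$ applies the letters in order. A *random word* has iid letters with the innovation law. By conditioning on the end of the washout, we may take the fit window to be $1,\dots,L$ and $z_0\in K$ arbitrary.

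Define the quadratic map $f(z_t)=(x_{t+s}g_t^\top,\,g_tg_t^\top)\in\mathbb R^{p_*}$, and let $\Pi$ be the projection on its first block. Set

$$S=\frac1L\sum_{t=1}^Lf(z_t),\qquad\bar f=\int f\,d\pi,\qquad Y=\sqrt L(S-\bar f),\qquad F(M,\Sigma)=M\Big(I+\frac{\lambda^2}\gamma\Sigma\Big)^{-1}.$$

Then, exactly,

$$\gamma\hat W/\lambda=F(S),\qquad\gamma\bar W/\lambda=F(\bar f).\tag{A.2}$$

Fix a ball containing the $2$-neighbourhood of $f(\mathbb B)$ for both classes. After decreasing $\lambda_1$, the map $F$ is holomorphic there and each derivative of $F-\Pi$ is $O(|\lambda|^2)$. Let $\Omega$ be the long-run covariance of $f(z_t)$.

**Lemma A.1** (Population quantities). *The leading $p\times p$ block of $\Omega$ is $V_y+O(\lambda^2)$. Moreover $F(\bar f)$ is holomorphic in $|\lambda|<2\lambda_1$, and*

$$\frac\gamma\lambda(\bar W_1-\bar W_2)=\lambda^{2k}\delta_k+O(\lambda^{2k+2}).\tag{A.3}$$

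*Proof.* By (A.1), the stationary state is a uniform limit of functions that are holomorphic and even in $\lambda$. Restarting the chain at time $0$ changes $z_t$ by $O(q^t)$, so the lag-$t$ covariance of $f$ is $O(q^{|t|})$, also for complex $\lambda$. Hence $\bar f$ and $\Omega$ are holomorphic and even. This gives the first two claims.

Matching powers in the recurrence shows that the coefficient of $\lambda^{2j}$ in $g_t$ is a homogeneous polynomial of degree $2j+1$ in the inputs, with summable coefficients, as in Anonymous (2027, Lemma C.5). The same coefficient of $\bar f$ is therefore linear in the joint moments of order $2j+2$. So the class difference of $\bar f$ is $O(\lambda^{2k})$, and its first block is $\lambda^{2k}\delta_k+O(\lambda^{2k+2})$. Now use $DF=\Pi+O(\lambda^2)$. □

For a frequency $\theta=(\eta,\eta')\in\mathbb R^{p_*}$, split like $f$, define

$$\mathcal T\phi(z)=\mathbb E\big[e^{i\theta\cdot f(G_\varepsilon z)}\phi(G_\varepsilon z)\big],\qquad\mathcal C_\alpha=\{\theta:|\eta'|\le\alpha|\eta|\}.$$

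Thus $\mathcal T^L1(z_0)=\mathbb Ee^{i\theta\cdot LS}$. With norms taken on $K$, (A.1) gives

$${\rm Lip}(\mathcal T^j\phi)\le C|\theta|\,\|\phi\|_\infty+q^j\,{\rm Lip}\,\phi.\tag{A.4}$$

**Lemma A.2** (Low frequencies).

(a) *$P(|Y|>r)\le Ce^{-cr^2}$ for all $r>0$.*

(b) *For $|\theta|\le1$, $\ \|e^{-ij\theta\cdot\bar f}\mathcal T^j1-e^{-j\theta^\top\Omega\theta/2}\|_\infty\le C(|\theta|+j|\theta|^3)$.*

(c) *If $\alpha,\lambda_0,\theta_0$ are small, then $\|\mathcal T^L1\|_\infty\le2e^{-cL|\theta|^2}$ for $\theta\in\mathcal C_\alpha$ with $|\theta|\le\theta_0$.*

*Proof.* The function $f_1=\sum_{j\ge0}\mathcal P^j(f-\bar f)$ is bounded and Lipschitz. The bounded increments $f_1(z_t)-\mathcal Pf_1(z_{t-1})$ define a martingale $N_t$, and $\sum_{t\le j}(f(z_t)-\bar f)=N_j+O(1)$. Azuma's inequality gives (a).

The conditional covariance of an increment is a Lipschitz function $v(z_{t-1})$ with $\pi$-mean $\Omega$. So $f_2=\sum_{j\ge0}\mathcal P^j(v-\Omega)$ is bounded, and $v+\mathcal Pf_2=\Omega+f_2$. Put

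$$b_t=\mathbb E\big[e^{i\theta\cdot N_t}\big(1-\tfrac12\theta^\top f_2(z_t)\theta\big)\big].$$

A conditional Taylor expansion gives

$$b_t=\mathbb E\big[e^{i\theta\cdot N_{t-1}}\big(1-\tfrac12\theta^\top(\Omega+f_2(z_{t-1}))\theta\big)\big]+O(|\theta|^3)=e^{-\theta^\top\Omega\theta/2}b_{t-1}+O(|\theta|^3).$$

Iterating proves (b).

For small $\alpha$ and $\lambda_0$, Lemma A.1 gives $\theta^\top\Omega\theta\ge c|\theta|^2$ on $\mathcal C_\alpha$. Take $j=\lceil C'/|\theta|^2\rceil$, with $C'$ large and then $\theta_0$ small. By (b), $\|\mathcal T^j1\|_\infty\le\frac14$. Use the norm $\|\phi\|_*=\max(\|\phi\|_\infty,4R\,{\rm Lip}\,\phi)$. Writing $\phi=\phi(0)+(\phi-\phi(0))$ gives $\|\mathcal T^j\phi\|_\infty\le\frac12\|\phi\|_*$. For small $\theta_0$, (A.4) then gives $\|\mathcal T^j\phi\|_*\le\frac12\|\phi\|_*$. Hence $\|\mathcal T^L1\|_\infty\le2^{-\lfloor L/j\rfloor}$, which proves (c). □

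## B CANCELLATION AT EXPONENTIALLY LARGE FREQUENCIES

Assumption 2 holds throughout this appendix.

**Proposition B.1** (High frequencies). *If $\alpha$ and $\lambda_0$ are small, then for all $\theta\in\mathcal C_\alpha$ and all $L$,*

$$\|\mathcal T^L1\|_\infty\le Ce^{-cL\min(1,|\theta|^2)}+C|\theta|\,q^{L/3}.$$

*Idea.* We measure the distance between two states by how differently they shift the phases of the possible futures. Analyticity makes this distance contract (§B.2). Persistent memory supplies pairs of stationary states at distance of order one, however large $\theta$ is (§B.3). The phases cannot align at both states of such a pair, so each block of steps loses a fixed fraction of the mass (§B.4).

### B.1 Consequences of persistent memory

For $\theta=(\eta,0)$, write $\theta\cdot f(z)=z^\top Q_\eta z$ with $Q_\eta$ symmetric. For $\ell\ge0$ put

$$K_\ell(\eta)=\sum_{j\ge0}(\Lambda^jB)^\top Q_\eta\Lambda^{j+\ell}B,\qquad K_{-\ell}=K_\ell^\top .$$

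**Lemma B.2.** *(a) If $\eta\ne0$, then $K_\ell(\eta)\ne0$ for infinitely many $\ell$. (b) The pair $(\Lambda,B)$ is controllable.*

*Proof.* Let $Z(\tau)=(I-\tau\Lambda)^{-1}B$. Its first block is $\tau^s(I-\tau W)^{-1}W_{\rm in}\vartheta(\tau)$.

(a) Put $N(\tau)=\tau^s\eta(I-\tau W)^{-1}W_{\rm in}$, with $\eta$ viewed as a $d_x\times n$ matrix. On the unit circle,

$$\sum_\ell K_\ell\tau^\ell=Z(1/\tau)^\top Q_\eta Z(\tau)=\tfrac12\vartheta(1/\tau)^\top\big[N(\tau)+N(1/\tau)^\top\big]\vartheta(\tau).$$

Suppose that this rational function is a Laurent polynomial. Multiply by $\vartheta(\tau)$ on the left and by $\vartheta(1/\tau)^\top$ on the right. It follows that $\Gamma(\tau)[N(\tau)+N(1/\tau)^\top]\Gamma(\tau)$ is holomorphic at $1/\mu$ for each eigenvalue $\mu$ of $W$. At that point $\Gamma$ is holomorphic and invertible, and $N(1/\tau)$ is holomorphic. So $N$ has no pole and is a polynomial. Thus $\eta W^jW_{\rm in}=0$ for all large $j$. Controllability and the invertibility of $W$ give $\eta=0$.

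(b) Otherwise some non-zero left eigenvector $(l_g,l_r)$ of $\Lambda$, with eigenvalue $\mu$, annihilates $B$ and hence $Z(\tau)$. If $l_g\ne0$, then $l_gW=\mu l_g$ and

$$\frac{\tau^s}{1-\mu\tau}\,l_gW_{\rm in}\vartheta(\tau)+l_r(I-\tau\Lambda_0)^{-1}B_0=0 .$$

Here $l_gW_{\rm in}\ne0$ and $\vartheta(1/\mu)$ has full row rank, so the first term has a pole at $1/\mu$. The second has none, which is a contradiction. So $l_g=0$, and controllability of $(\Lambda_0,B_0)$ gives $l_r=0$. □

### B.2 A pseudometric adapted to the phases

The next lemma is a pointwise form of Cartan's theorem.

**Lemma B.3.** *Let $\mathcal F$ be a family of bounded holomorphic functions on an open set $O\subset\mathbb C^N$, and let $K'\subset O$ be compact. There are $J_1,\dots,J_l\in\mathcal F$ and $C$ such that $|J|\le C(\sup_O|J|)\max_i|J_i|$ on $K'$, for every $J\in\mathcal F$.*

*Proof.* Fix $a\in K'$. The ring of holomorphic germs at $a$ is Noetherian, so finitely many $J_i\in\mathcal F$ generate the ideal $\mathfrak a$ generated by $\mathcal F$. Let $X\subset H^\infty(O)$ be the space of functions whose germ lies in $\mathfrak a$. By Krull's intersection theorem, $\mathfrak a=\bigcap_j(\mathfrak a+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Membership in each term is a linear condition on finitely many Taylor coefficients, so $X$ is closed.

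Let $X_j$ consist of the $J\in X$ with $|J|\le j\max_i|J_i|$ at all points of $O$ within $1/j$ of $a$. These sets are closed, convex and symmetric, and they cover $X$. By Baire's theorem one of them contains a ball about $0$. This proves the inequality near $a$, and a finite cover of $K'$ completes the proof. □

For $\omega\in\mathcal I^{\mathbb N}$, let $z_t^\omega(z)$ be the trajectory from $z$ driven by $\omega$. Define

$$\Psi_\omega(z)=\sum_{t\ge1}\theta\cdot\big[f(z^\omega_t(z))-f(z_t^\omega(0))\big],$$

$$J_{\omega,\omega'}(z,z')=(\Psi_\omega-\Psi_{\omega'})(z)-(\Psi_\omega-\Psi_{\omega'})(z'),\qquad d(z,z')=\sup_{\omega,\omega'}|J_{\omega,\omega'}(z,z')| .$$

The $t$-th term of $\Psi_\omega$ is $O(|\theta|q^t)$, also for complex letters, and depends only on $\omega_1,\dots,\omega_t$. Cauchy's estimate in each letter gives

$$|J_{\omega,\omega'}|\le C|\theta|\,|\omega-\omega'|_q,\qquad|\omega-\omega'|_q:=\sum_jq^j|\omega_j-\omega_j'| .$$

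Apply Lemma B.3 to the $J_{\omega,\omega'}$ as functions of $(z,z',\lambda,\theta)$. Take $O=\mathbb B^2\times\{|\lambda|<2\lambda_1\}\times\{|\theta|<2\}$, and let $K'$ be the product of $K^2\times[0,\lambda_1]$ with the real unit sphere. We obtain finitely many pairs $(\omega^i,\tilde\omega^i)$ that do not depend on $\lambda$ or $\theta$. Put $\Theta=(\Psi_{\omega^i}-\Psi_{\tilde\omega^i})_{i\le l}$. By linearity in $\theta$, for every real $\theta$ and all $z,z'\in K$,

$$|J_{\omega,\omega'}(z,z')|\le C|\omega-\omega'|_q\,|\Theta(z)-\Theta(z')|.\tag{B.1}$$

Consequently

$$c\,|\Theta(z)-\Theta(z')|\le d(z,z')\le C_1|\Theta(z)-\Theta(z')|.\tag{B.2}$$

For a word $w$ of length $m$ we have $J_{\omega,\omega'}(G_wz,G_wz')=J_{w\omega,w\omega'}(z,z')$. So (B.1) and (B.2) give

$$d(G_wz,G_wz')\le q_m\,d(z,z'),\qquad q_m:=Cq^m.\tag{B.3}$$

### B.3 Stationary pairs at unit distance

**Lemma B.4.** *If $\alpha$ and $\lambda_0$ are small, then for every $\theta\in\mathcal C_\alpha$ there are random states $Z,Z'$, each of law $\pi$, such that almost surely*

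$$d(Z,Z')\le1,\qquad\mathbb E[d(Z,Z')^2\mid Z]\ge c\min(1,|\theta|^2).$$

*Idea.* We compose $\Theta$ with more and more of the past until its oscillation falls to order one, and then resample the remaining past. An invariant cone of nearly polynomial maps prevents the oscillation from collapsing in one step.

*Proof.* For bounded holomorphic $\phi:\mathbb B\to\mathbb C^l$, put $\|\phi\|=\sup_{z,z'\in\mathbb B}|\phi(z)-\phi(z')|$. By Cauchy's estimate, $\phi$ is $C\|\phi\|$-Lipschitz on $\mathbb B'$. For a word $w$ of length $m$, the map $G_w$ at $\lambda=0$ is $G_w^0(z)=\Lambda^mz+b_w$ with $b_w\in K$. Hence

$$\|\phi\circ G_w-\phi\circ G_w^0\|\le C\lambda^2\|\phi\|.\tag{B.4}$$

*(i) A dominant space of polynomials.* Use complex coordinates in which $\Lambda$ has Jordan form, with diagonal entries $\mu_j$. Give the monomial $z^{\mathbf a}$ the weight $|\mu^{\mathbf a}|$. Let $\rho_*$ be the least non-zero $|\mu_j|$. Let $\mathcal E$ be the space of maps whose components are combinations of monomials of weight at least $\rho_*$.

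The space $\mathcal E$ is finite-dimensional and translation invariant. It contains the constants and the coordinates with $\mu_j\ne0$, and its elements depend only on those coordinates. Composition with $\Lambda$ preserves the span of the monomials of a given degree and weight, and its eigenvalues there have that weight as modulus. The weights accumulate only at zero. So we may choose $0<\rho_-<\rho_+<\rho_*$ such that every weight below $\rho_*$ is below $\rho_-$. For all large $m$,

$$\|\phi\circ G_w^0\|\ge c\rho_+^m\|\phi\|\quad(\phi\in\mathcal E),\qquad{\rm dist}(\phi\circ G^0_w,\mathcal E)\le C\rho_-^m\,{\rm dist}(\phi,\mathcal E).\tag{B.5}$$

For the first inequality, work in $\mathcal E$ modulo constants. Translations by points of $K$ have uniformly bounded inverses, and the inverse of composition with $\Lambda$ has spectral radius below $1/\rho_+$.

For the second, invariance of $\mathcal E$ lets us replace ${\rm dist}(\phi,\mathcal E)$ by $\|\phi\|$. Expand $\phi$ at $b_w$ to a fixed degree $N$ with $q^N\le\rho_-$. The remainder contributes $O(q^{Nm}\|\phi\|)$. The finitely many Taylor monomials outside $\mathcal E$ contribute $O(\rho_-^m\|\phi\|)$.

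*(ii) An invariant cone.* With the constants of (B.5), fix a large $m\ge n_*$ such that $c_0:=c\rho_+^m/4\ge2C\rho_-^m$. For $0<\epsilon\le\min(\frac14,c_0)$ let

$$\mathcal K=\{\phi:{\rm dist}(\phi,\mathcal E)\le\epsilon\|\phi\|\}.$$

For $\phi\in\mathcal K$, (B.5) gives

$$\|\phi\circ G_w^0\|\ge\big(4c_0(1-\epsilon)-\epsilon\big)\|\phi\|\ge2c_0\|\phi\|,\qquad{\rm dist}(\phi\circ G_w^0,\mathcal E)\le\tfrac12c_0\epsilon\|\phi\|.$$

Take $\lambda_0$ so small that the error in (B.4) is at most $\frac12c_0\epsilon\|\phi\|$. Then

$$\phi\circ G_w\in\mathcal K,\qquad\|\phi\circ G_w\|\ge c_0\|\phi\|.\tag{B.6}$$

*(iii) The stationary law sees the cone.* Let $\pi_0$ be $\pi$ at $\lambda=0$. Its support contains every sum $\sum_{j\ge0}\Lambda^jB\omega_j$ with $\omega_j\in\mathcal I$. Suppose that a component of some $\phi\in\mathcal E$ has degree $N\ge1$ and is constant on this support.

Take successive differences in $N$ distinct letters $j_1,\dots,j_N$. This shows that the symmetric $N$-linear form of its leading part vanishes at $(\Lambda^{j_i}Bv_i)_{i\le N}$, for all $v_i\in\mathcal I-\mathcal I$. Let each $j_i$ run through its own block of $n_*$ consecutive integers, the blocks being disjoint. By Lemma B.2(b), the vectors from each block span a space that projects onto all the coordinates with $\mu_j\ne0$. The form is therefore zero, which is a contradiction.

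The standard deviation under $\pi_0$ is thus a norm on $\mathcal E$ modulo constants, and is equivalent to $\|\cdot\|$. The stationary states at scales $\lambda$ and $0$ differ by $O(\lambda^2)$. Fixing $\epsilon$ small and then $\lambda_0$ small gives

$${\rm sd}_\pi(\phi)\ge c\|\phi\|\qquad(\phi\in\mathcal K).\tag{B.7}$$

*(iv) Entering the cone.* At $\lambda=0$ and $\theta=(\eta,0)$,

$$(\Psi_\omega-\Psi_{\omega'})(z)=2\sum_{t\ge1}\big(z_t^\omega(0)-z_t^{\omega'}(0)\big)^\top Q_\eta\Lambda^tz .$$

So $\Theta$ is a linear map $\Theta^0_\eta$, and $\Theta^0_\eta\circ G_w^0\in\mathcal E$ because $m\ge n_*$.

Suppose that $\Theta_\eta^0\Lambda^m=0$. By (B.1), every $\Psi_\omega-\Psi_{\omega'}$ vanishes on the range of $\Lambda^m$. Let $\omega$ and $\omega'$ differ only in their first letters $e$ and $e'$, and evaluate at the columns of $\Lambda^{\ell-1}B$. This gives $(e-e')^\top K_\ell(\eta)=0$ for all $\ell>m$, and Lemma B.2(a) gives $\eta=0$.

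By linearity in $\eta$, it follows that $\|\Theta^0_\eta\circ G^0_w\|\ge c|\eta|$. For $\theta\in\mathcal C_\alpha$ we also have $\|\Theta\circ G_w-\Theta_\eta^0\circ G_w^0\|\le C(\lambda^2+\alpha)|\theta|$. Hence, for small $\alpha$ and $\lambda_0$,

$$\Theta\circ G_w\in\mathcal K,\qquad\|\Theta\circ G_w\|\ge c|\theta|.\tag{B.8}$$

*(v) The pair.* Let $w_1,w_2,\dots$ be independent random words of length $m$, and put $\Theta_j=\Theta\circ G_{w_1}\circ\dots\circ G_{w_j}$. Since $\|\Theta_j\|\le C|\theta|q^{mj}$, the first $j\ge1$ with $\|\Theta_j\|\le1/C_1$ is a bounded stopping time $j_*$. By (B.6) and (B.8), $\Theta_{j_*}\in\mathcal K$ and $\|\Theta_{j_*}\|\ge c\min(1,|\theta|)$.

Let $X,X'$ have law $\pi$ and be independent of each other and of the words. Let $Z,Z'$ be their images under $G_{w_1}\circ\dots\circ G_{w_{j_*}}$. The words after a stopping time are again iid, so both images have law $\pi$. By (B.2), $d(Z,Z')\le1$. Given the words and $X$, the mean of $|\Theta_{j_*}(X)-\Theta_{j_*}(X')|^2$ is at least ${\rm sd}_\pi(\Theta_{j_*})^2$. Now apply (B.7) and (B.2). □

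### B.4 Proof of Proposition B.1

Fix $\omega_*\in\mathcal I^{\mathbb N}$. Write $\Psi_*=\Psi_{\omega_*}$ and $\tilde{\mathcal T}\phi=e^{-i\Psi_*}\mathcal T(e^{i\Psi_*}\phi)$. For a random word $w$ of any length $m$,

$$\tilde{\mathcal T}^m\phi(z)=\mathbb E\big[e^{i\psi_w(z)}\phi(G_wz)\big],$$

where $\psi_w$ equals $\Psi_{w\omega_*}-\Psi_*$ plus a real constant. Given $z,z'\in K$, abbreviate $d=d(z,z')$ and $\Delta_w=\psi_w(z')-\psi_w(z)$. Then $|\Delta_w|\le d$.

*(i) The phases spread.* There are $m_1$ and $c_1\in(0,1]$ such that

$${\rm sd}(e^{i\Delta_w})\ge c_1d\qquad\text{whenever }m\ge m_1\text{ and }d\le1.\tag{B.9}$$

Indeed, by (B.2) one of the finitely many pairs has $|J_{\omega^i,\tilde\omega^i}(z,z')|\ge cd$. For an independent copy $w'$ of $w$,

$$\Delta_{w'}-\Delta_w=J_{w\omega_*,\omega^i}+J_{\omega^i,\tilde\omega^i}+J_{\tilde\omega^i,w'\omega_*}.$$

Take $m_1$ large. Consider the event that the first $m_1$ letters of $w$ and $w'$ lie within a small fixed distance of those of $\omega^i$ and $\tilde\omega^i$. Its probability is positive and does not depend on $m$. On this event, (B.1) bounds each outer term by $cd/4$, so $cd/2\le|\Delta_w-\Delta_{w'}|\le2$. This proves (B.9).

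Fix $m\ge m_1$ with $4q_m\le c_1/2$.

*(ii) Majorants.* Call a pair of functions $(\phi,a)$ on $K$ *admissible* if $a>0$, $|\phi|\le a$, and for all $z,z'$,

$$|\phi(z)-\phi(z')|\le4d\,a(z),\qquad|a(z)-a(z')|\le4d\,a(z).$$

For such a pair put

$$\phi^+=\tilde{\mathcal T}^m\phi,\qquad v=(\mathcal P^ma^2)^{1/2},\qquad a^+=\tfrac12(v+|\phi^+|).$$

The Cauchy–Schwarz and Minkowski inequalities, with (B.3), give

$$|\phi^+|\le v,\qquad|v(z)-v(z')|\le d\,v(z),\qquad|\phi^+(z)-\phi^+(z')|\le2d\,v(z).$$

Since $v\le2a^+$, the pair $(\phi^+,a^+)$ is admissible.

*(iii) Loss of mass.* Put $\sigma=(v^2-|\phi^+|^2)^{1/2}$. The variable $X(z)=e^{i\psi_w(z)}\phi(G_wz)$ has mean $\phi^+(z)$ and standard deviation at most $\sigma(z)$. Admissibility and (B.3) give $\|X(z')-e^{i\Delta_w}X(z)\|_{L^2}\le4q_md\,v(z)$. Hence

$$\|X(z')-e^{i\Delta_w}\phi^+(z)\|_{L^2}\le\sigma(z)+\tfrac12c_1d\,v(z).$$

For $d\le1$, take standard deviations and use (B.9):

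$$c_1d\,|\phi^+(z)|\le\sigma(z')+\sigma(z)+\tfrac12c_1d\,v(z).$$

Since $|\phi^+|\ge v-\sigma$, this yields $\frac12c_1d\,v(z)\le2\sigma(z)+\sigma(z')$. Insert the pair of Lemma B.4, square, and take expectations:

$$\int\sigma^2d\pi\ge c\min(1,|\theta|^2)\int v^2d\pi .$$

Now $(a^+)^2\le v^2-\frac12\sigma^2$ and $\int v^2d\pi=\int a^2d\pi$. Therefore

$$\int(a^+)^2d\pi\le\big(1-c\min(1,|\theta|^2)\big)\int a^2d\pi.\tag{B.10}$$

*(iv) The two ends of the trajectory.* Let $\ell=\lfloor L/3\rfloor$. For a random word of length $\ell$, put $\phi_0(z)=\mathbb Ee^{i\psi_w(z)-i\Psi_*(G_w0)}$. The pair $(\phi_0,1)$ is admissible. Since $\Psi_*$ is $C|\theta|$-Lipschitz, $\|\tilde{\mathcal T}^\ell e^{-i\Psi_*}-\phi_0\|_\infty\le C|\theta|q^\ell$.

The operator $\tilde{\mathcal T}$ has norm at most one on $L^2(\pi)$, and $|\mathcal T^j1|=|\tilde{\mathcal T}^je^{-i\Psi_*}|$. Applying (B.10) $\lfloor\ell/m\rfloor$ times gives

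$$\int|\mathcal T^{2\ell}1|\,d\pi\le Ce^{-c\ell\min(1,|\theta|^2)}+C|\theta|q^\ell .$$

Finally, $|\mathcal T^L1|\le\mathcal P^{L-2\ell}|\mathcal T^{2\ell}1|$. By (A.1) and (A.4), the right side is everywhere within $C|\theta|q^\ell$ of the last integral. □

## C PROOF OF THEOREM 1

*Idea.* The ridge map is close to the projection $\Pi$ in every derivative. A frequency of the readout therefore draws almost entirely on frequencies of $S$ inside $\mathcal C_\alpha$. Fourier inversion then gives a total variation bound after adding noise of size $1/T_L$. A rule of complexity much smaller than $T_L$ rarely notices this noise.

Fix a class and write $V=V_y$ and $\varrho=\lambda^2+L^{-1/2}$. We may assume $\varrho\le1$. By (A.2),

$$u:=\frac{\gamma\sqrt L}\lambda(\hat W-\bar W)=F_L(Y),\qquad F_L(x):=\sqrt L\big(F(\bar f+x/\sqrt L)-F(\bar f)\big).$$

On a ball containing the range of $Y$ and $\{|x|\le2\sqrt L\}$, we have $DF_L=\Pi+O(\lambda^2)$, and each higher derivative is bounded. Let $\varphi(\xi)=\mathbb Ee^{i\xi\cdot u}$. Since $|u-\Pi Y|\le C\lambda^2|Y|$, Lemmas A.1 and A.2(a,b) give

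$$|\varphi(\xi)-e^{-\xi^\top V\xi/2}|\le C(1+|\xi|)^3\varrho.\tag{C.1}$$

For $|\xi|>\sqrt L$ this inequality is trivial.

### C.1 Passing through the ridge map

Fix $\alpha\le1$ small enough for Lemma A.2(c) and, under Assumption 2, for Proposition B.1.

**Lemma C.1.** *If $\lambda_0$ is small, there is $c_2>0$ such that, for every $N$,*

$$|\varphi(\xi)|\le C_N|\xi|^{-N}+C|\xi|^{2p_*+1}e^{-c_2L}\tag{C.2}$$

*for $1\le|\xi|\le\theta_0\sqrt L/2$. Under Assumption 2 this holds for all $|\xi|\ge1$.*

*Proof.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Put $r=\min(|\xi|,\sqrt L)$ and $b(x)=\chi(x/r)e^{i\xi\cdot F_L(x)}$. Lemma A.2(a) and Fourier inversion give

$$\varphi(\xi)=(2\pi)^{-p_*}\int\hat b(\xi')\,\mathbb Ee^{i\xi'\cdot Y}\,d\xi'+O(e^{-cr^2}).$$

First consider $|\xi'-(\xi,0)|>\alpha|\xi|/2$. For small $\lambda_0$, the phase $\xi\cdot F_L(x)-\xi'\cdot x$ has gradient of length at least

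$$|\xi'-(\xi,0)|-C\lambda^2|\xi|\ge c(|\xi|+|\xi'|).$$

Its higher derivatives are $O(|\xi|)$, and $r\ge1$. Repeated integration by parts gives $|\hat b(\xi')|\le C_{N'}r^{p_*}(|\xi|+|\xi'|)^{-N'}$ for every $N'$. This region contributes at most $C_N|\xi|^{-N}$.

In the remaining ball, $\xi'\in\mathcal C_\alpha$ and $|\xi|/2\le|\xi'|\le3|\xi|/2$. Its volume and $\sup|\hat b|$ are both at most $C|\xi|^{p_*}$. Apply Lemma A.2(c) or Proposition B.1 at $\theta=\xi'/\sqrt L$. In either case,

$$|\mathbb Ee^{i\xi'\cdot Y}|\le Ce^{-c|\xi|^2}+C|\xi|e^{-cL}.$$

Adding the contributions proves (C.2). □

### C.2 Parts (a) and (b)

Under Assumption 2, put $T=e^{cL}$ with $c=c_2/(2(2p_*+1+p))$. Otherwise put $T=\theta_0\sqrt L/2$. In both cases $1/T\le C\varrho$, and the last term of (C.2) has integral at most $C\varrho$ over $\{|\xi|\le T\}$.

Let $\Xi$ be independent of $u$, with a Schwartz density whose Fourier transform is supported in the unit ball. Apply Fourier inversion to $u+\Xi/T$. For $M\ge1$, use (C.1) on $|\xi|\le M$ and (C.2) on $M<|\xi|\le T$. The density of $u+\Xi/T$ then differs uniformly from that of $\mathcal N(0,V)$ by at most $CM^{p+3}\varrho+C_NM^{-N}$, for every $N$.

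The total variation distance is the integral of the positive part of the Gaussian density minus the other density. Splitting this integral at radius $M$ bounds it by

$$CM^{2p+3}\varrho+C_NM^{p-N}+Ce^{-cM^2}.$$

With $M=\varrho^{-(1-\beta)/(2p+3)}$ and $N$ large, we obtain

$$d_{\rm TV}\big(u+\Xi/T,\ \mathcal N(0,V)\big)\le C_\beta\varrho^\beta.\tag{C.3}$$

Let $D(A)\le D$, where we may assume $D\le T$. Cover $\mathbb R^p$ by unit balls centred on a lattice and apply (1) in each. This shows that the $\epsilon$-neighbourhood of $\partial A$ has Gaussian measure at most $CD\epsilon$.

If exactly one of $u$ and $u+\Xi/T$ lies in $A$, then $u+\Xi/T$ is within $|\Xi|/T$ of $\partial A$. By (C.3), for any $M\ge1$ this has probability at most

$$P(|\Xi|>M)+CDM/T+C_\beta\varrho^\beta .$$

Take $M=(T/D)^{1-\beta}$. Since $\Xi$ has all moments, the first two terms are at most $C_\beta(D/T)^\beta$. Together with (C.3), this proves (a).

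Complexity is invariant under translations and dilations. So, by (a), the error of any rule of complexity at most $D$ is within $\mathcal R$ of its error under the two laws $\mathcal N(\bar W_y,\lambda^2V_y/(\gamma^2L))$. The bound is uniform in the rule, so it survives averaging over independent training data. The optimal rule for these Gaussians lies in $\mathcal A_{1,2}$, and we choose $D_0$ to cover it.

After scaling, (A.3) shows that the Gaussian means differ by $\sqrt\zeta(\delta_k+O(\lambda^2))$, where $\zeta=\lambda^{4k}L$. If $\sqrt\zeta\le\log(1/\lambda)$, replacing this difference by $\sqrt\zeta\delta_k$ changes the Bayes error by $O(\lambda^2\log(1/\lambda))$. Otherwise both Bayes errors are at most $Ce^{-c\log^2(1/\lambda)}\le C\lambda^2$. Enlarging $C_\beta$ proves (b). □

### C.3 Part (c)

We use the following special case of a theorem of Aleksandrova et al. (1999). *If $J_j\to J$ in $C^1$ as maps from an open ball of $\mathbb R^N$ to $\mathbb R^p$, and $DJ$ has rank $p$ almost everywhere, then the images under $J_j$ of an absolutely continuous probability law on the ball converge in total variation to its image under $J$.*

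It suffices to prove

$$d_{\rm TV}(\sqrt Lu,\ \sqrt Lu+v_L)\to0\qquad\text{for every deterministic }v_L\to0.\tag{C.4}$$

Indeed $\sqrt L/T\to0$, so conditioning on $\Xi$ then removes it from (C.3). The claim about classifiers follows as in §C.2.

Let $\mathbf K(\eta)=(K_{i-j}(\eta))_{i,j\le m}$. For large $m$ there is a block of vectors $\mathbf e$ such that $\eta\mapsto\mathbf K(\eta)\mathbf e$ is injective. To see this, note that by Lemma B.2(a) the map $\eta\mapsto(K_\ell(\eta))_{|\ell|\le\ell_0}$ is injective for some $\ell_0$. Place the basis vectors of the innovation space at widely separated interior positions of $\mathbf e$, with zeros elsewhere. Since $\|K_\ell(\eta)\|\le Cq^{|\ell|}|\eta|$, the entries of $\mathbf K(\eta)\mathbf e$ near those positions recover these matrices up to an arbitrarily small multiple of $|\eta|$. Fix such an $m$.

Use iid labels to record whether each innovation comes from the absolutely continuous component. With probability tending to one, there is a run of $m$ such labels before time $L/2$. Condition on the labels, the initial state and all innovations outside the first such run. Then $\sqrt Lu$ is a function $J_L(\mathbf e)$ of the remaining block, which has a fixed absolutely continuous law.

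By (A.1), the derivative of $LS$ in $\mathbf e$ is bounded. With the state before the run held fixed, it is within $O(\lambda^2)$ of its value at $\lambda=0$. At $\lambda=0$, the function $\eta\cdot\Pi LS$ is a quadratic polynomial in $\mathbf e$. Its linear coefficients are bounded, and its quadratic part tends to $\mathbf e^\top\mathbf K(\eta)\mathbf e$. Since $\lambda\to0$, these statements hold on any fixed ball of blocks.

Hence any sequence of conditionings has a subsequence along which $J_L-J_L(0)$ converges in $C^1$ to a quadratic map $J$ with this quadratic part. By the choice of $m$, some $p\times p$ minor of $DJ$ has a non-zero homogeneous part of degree $p$. So $DJ$ has rank $p$ almost everywhere.

Apply the quoted theorem to $J_L-J_L(0)$ and to $J_L-J_L(0)+v_L$. The conditional distance in (C.4) tends to zero along the subsequence. The sequence of conditionings was arbitrary, so the convergence is uniform over them. Averaging proves (C.4). □

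## D PROOF OF THEOREM 2

*Idea.* The coefficient of $\lambda^{2k+1}$ in the readout identifies the class with exponentially small error. At a generic scale, the exact value of the readout determines this coefficient.

For each input path, $U_\lambda:=\gamma\hat W/\lambda=F(S)$ is even, holomorphic and uniformly bounded in $|\lambda|<2\lambda_1$. Let $U^{[k]}$ be its coefficient of $\lambda^{2k}$. Let $m_y$ be the same coefficient of $F(\bar f)$ in class $y$, so that $m_1-m_2=\delta_k$ by (A.3).

Changing $r_0$ or one later innovation changes $S$ and $U_\lambda$ by $O(1/L)$, uniformly on $|\lambda|=\lambda_1$. Also $\mathbb ES=\bar f+O(1/L)$. Hence $\mathbb E|U_\lambda-F(\bar f)|=O(L^{-1/2})$ on that circle. By Cauchy's formula, $U^{[k]}$ has bounded differences $O(1/L)$ and mean $m_y+O(L^{-1/2})$. McDiarmid's inequality gives, for each $\epsilon>0$,

$$P_y(|U^{[k]}-m_y|\ge\epsilon)\le C_\epsilon e^{-c_\epsilon L}.\tag{D.1}$$

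(a) At length $L$ the two classes produce at most $e^{CL}$ input paths. For two such paths, the functions $U_\lambda$ either coincide or agree at finitely many points of $(0,\lambda_0]$. Discard these points for all pairs of paths and all $L$. This removes a countable set, and at every remaining scale $\hat W$ determines $U^{[k]}$.

Let $w_1,\dots,w_N$ be the distinct readouts of the paths with $|U^{[k]}-m_2|<|\delta_k|/2$. Assign class 1 on

$$\Big\{w:\prod_{i\le N}|w-w_i|^2>0\Big\}\in\mathcal A_{1,2N}.$$

By (D.1) the error is at most $Ce^{-cL}$, and $N\le e^{CL}$.

If the graph of $W$ has no cycle, then $h_t$ depends only on the last $n$ inputs (Anonymous, 2027, Proposition D.6). So $f(z_t)$ takes a bounded number of values. The readout is determined by how often each value occurs, and hence $N\le(L+1)^C$.

(b) In the first class,

$$x_{t+1}x_t=2+4e_{t+1}e_t+e_te_{t-1}+2e_{t+1}e_{t-1}.$$

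In the second, the coefficients $4$ and $1$ are exchanged. The classes share their first two moments, and $V_1=V_2=5^2+2^2=29$. The moment $\mathbb E[x_{t+1}x_t^3]$ equals $14$ in the first class and $26$ in the second, so $\delta_1=-\frac13(14-26)=4$. Assumption 1 therefore holds. Since $\lambda^4L\to0$, we have $\mathcal B(\lambda^4L)\to\frac12$.

At $\lambda^2=1/(8L)$,

$$LU_\lambda=\sum_tx_{t+1}x_t+\tfrac18U^{[1]}+O(1/L).$$

The sum is an integer and equals $2L+O_P(\sqrt L)$. By (D.1), $LU_\lambda$ modulo one converges in probability to $m_y/8$. These two limits differ by $\delta_1/8=\frac12$.

Assign class 1 when $|LU_\lambda-2L|\le H_L/8$ and $LU_\lambda$ lies within $\frac14$ of $\mathbb Z+m_1/8$. This region is a union of at most $H_L/4+2$ intervals, so it lies in $\mathcal A_{H_L,1}$ for large $L$. Because $H_L/\sqrt L\to\infty$, its error tends to zero in both classes. □
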